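\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage[norelsize, ruled, vlined]{algorithm2e}
\usepackage{enumitem}
\setlist{noitemsep, topsep=0cm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\dist}{dist}
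\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\minimize}{minimize}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[The Price of Almost Sure Error Constraints]{The Price of Almost Sure Error Constraints in Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In dictionary learning with almost sure error constraints, one seeks $K$ atoms in $\R^n$ that minimize the expected $\ell_1$-cost of a random signal, while almost every signal is reconstructed to within a given threshold. We show that, without regularization, this problem cannot be solved from samples. For every constant threshold in $]0,1[$ and all $K\geq n\geq7$, each learning rule stays bounded away from the optimal cost on some fixed distribution, at all sample sizes. For the worst threshold function we determine the loss: if $n\leq K\leq n^2$, the best guaranteed ratio of the limiting cost to the optimal cost is
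\[
1+\Theta\Big(\frac{n^{3/2}}{K\sqrt{\log(\ee K/n)}}\Big).
\]
For $K=O(n)$, therefore, no rule improves on a fixed orthonormal basis by more than a constant factor in the worst case. The ratio is attained by freezing a basis and learning the other atoms. Regularization with parameter $\delta>0$ restores consistency. For $K=O(n)$, small $\delta$, a small threshold $\eps$ and signals taking at most $K$ values, reaching constant cost takes $\Theta\big(n/(\delta+\eps/\sqrt n)\big)$ samples.
\end{abstract}

\maketitle

\section{Introduction}
Many tasks in signal processing begin by writing a signal as a combination of a few vectors, called atoms, from a collection called a dictionary. It is now common to fit the dictionary to examples \cite{AEB06,MBPS10}. Since the dictionary is then used on new signals, one wants to know whether sufficiently many examples make it nearly optimal for the distribution that produced them.

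For the conventional formulation this is well understood. If $X$ is a random unit vector in $\R^n$ and $\DD$ is the set of dictionaries with $K$ atoms of length at most one, that formulation reads
\begin{equation}\label{eq:penalized}
\minimize_{D\in\DD}\quad \EE\Big[\min_f\big(\norm{f}_1+\lambda\norm{X-Df}^2\big)\Big].
\end{equation}
For \eqref{eq:penalized} and its relatives, empirical costs converge uniformly to expected costs, at a rate that does not depend on the distribution \cite{MP10,VMB11,GJBKS15}.

Sheriff and Chatterjee \cite{SC19} argued that a user is more likely to know a tolerable error $\eps(x)$ than a good weight $\lambda$. They proposed the problem
\begin{equation}\label{eq:constrained}
\minimize_{D\in\DD}\quad \EE\Big[\min\big\{\norm{f}_1:\norm{X-Df}\leq\eps(X)\big\}\Big],
\end{equation}
along with a regularized version governed by a parameter $\delta\geq0$, which may be taken to be zero. They approach \eqref{eq:constrained} through samples whose number $T$ tends to infinity, and give batch and online algorithms aimed at stationary points. It is natural to hope that better optimization would upgrade stationarity to convergence to the optimal cost. In this article we show that no method can do so, even with unlimited computation, and we determine how close one can come.

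The obstacle is the following. An optimal dictionary may spend its atoms inside a proper subspace. A learner who does the same risks infinite cost, because a set of signals of tiny probability may lie too far from the subspace it has chosen. A learner who spans all of $\R^n$ is safe. One might expect an arbitrarily small perturbation of the atoms to provide this safety for free. It does not, because the perturbation destroys the linear dependencies that make an overcomplete dictionary useful. We prove that the worst-case relative price of full rank is of order $n^{3/2}/(K\sqrt{\log(\ee K/n)})$ for polynomially bounded $K$, and that a learner can be forced to pay it forever.

To our knowledge, no statistical lower bound for \eqref{eq:constrained} was known. The minimax bounds of \cite{JEG16} concern the estimation of a generating dictionary and vanish as $T\to\infty$. The results of \cite{GS10,WY18} treat \eqref{eq:constrained} with $\eps=0$, but concern local identifiability of a basis under a sparse model. The hardness results of \cite{Til15} are computational. In stochastic programming, \cite{Liu19,CL20,LL21} bound the probability that a solution computed from samples is infeasible for a new scenario. In \eqref{eq:constrained} that probability must be zero, and we ask what this costs.

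The central step of our lower bound concerns sections of polytopes. It uses random polytopes in the manner of Gluskin \cite{Glu81}, Maurey's empirical method \cite{Pis81}, and the selection of contact points behind the proportional Dvoretzky--Rogers factorization \cite{BS88,You14}. The closest geometric result we know is that of \cite{LRT14}, where random polytopes are shown to be far from all projections of sections of a simplex. Our polytope has fewer generators than the dictionary has atoms, so it can be represented perfectly. Only the requirement of full rank prevents this. The use of rarely sampled points in our finite-sample bound is the device of \cite{EHKV89}.

Section \ref{sec:problem} fixes the problem and the notion of a learning rule. Section \ref{sec:results} states and discusses the results, and Section \ref{sec:proofs} proves them.

\section{The dictionary learning problem and its solution from samples}\label{sec:problem}
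Let $\Sph$ be the unit sphere of $\R^n$, and let $\pi_Y$ be the orthogonal projection onto a subspace $Y$. The standard bases of $\R^n$ and $\R^K$ are $(e_i)_i$ and $(\one_j)_j$. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_*$ for the nuclear norm. Put
\[
\DD\coloneqq\big\{D=(d_1\ \cdots\ d_K)\in\R^{n\times K}:\norm{d_j}\leq1\text{ for all }j\big\}.
\]
We always assume $K\geq n\geq2$, so that some dictionary encodes every signal.

\subsection{The encoding problem}
Fix a Borel \emph{error threshold function} $\eps:\Sph\to[0,1[$ and a \emph{regularizer} $\delta\in[0,1]$. The encoding cost of \cite{SC19}, for the $\ell_1$-norm, is
\begin{equation}\label{eq:cost}
C_x(D)\coloneqq\min\big\{\cc:\ \norm{f}_1\leq\cc\text{ and }\norm{x-Df}\leq\eps(x)+\delta\cc\text{ for some }f\in\R^K\big\},
\end{equation}
with $\min\emptyset=+\infty$. For $\delta=0$ this is the inner minimum in \eqref{eq:constrained}. Since limits of feasible pairs $(\cc,f)$ are feasible, $C_x$ is lower semicontinuous. The triangle inequality and strict convexity of the ball give
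\begin{equation}\label{eq:floor}
C_x(D)\geq\frac{1-\eps(x)}{1+\delta},\quad\text{with equality if and only if $x$ or $-x$ is an atom.}
\end{equation}
On $\Sph$, the constant and SNR type thresholds of \cite{SC19} coincide.

\subsection{Learning rules}
For a distribution $P$ on $\Sph$ and independent samples $X_1,X_2,\ldots$ from $P$, let
\[
R_P(D)\coloneqq\EE_P[C_X(D)],\qquad R_P^*\coloneqq\inf_{D\in\DD}R_P(D),\qquad \widehat R_T(D)\coloneqq\frac1T\sum_{t=1}^TC_{X_t}(D).
\]

\begin{definition}
A learning rule is a sequence of measurable maps $D_T=D_T(X_1,\ldots,X_T,\omega)\in\DD$, where $\omega$ is an independent source of randomness. The rule may depend on $n$, $K$, $\eps(\cdot)$ and $\delta$, but not on $P$.
\end{definition}

The algorithms of \cite{SC19} are learning rules, whatever their initialization and step sizes. So is the \emph{empirical rule}, which returns a global minimizer of $\widehat R_T$ over $\DD$.

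The following quantities appear throughout:
\[
L\coloneqq\log\frac{\ee K}{n},\qquad r\coloneqq\sqrt{\frac Ln},\qquad \kappa\coloneqq\frac{n}{Kr}=\frac{n^{3/2}}{K\sqrt L},\qquad \ell\coloneqq\Big\lfloor\frac n{128}\Big\rfloor .
\]
The symbols $a,a_0,A,n_0$ denote positive absolute constants. We call $(n,K)$ \emph{admissible} if $n\geq n_0$ and $n\leq K\leq\ee^{a_0n}$.

\section{Main results, an algorithm and discussion}\label{sec:results}
We first decide when the problem with a constant threshold can be solved from samples.

\begin{theorem}\label{thm:consistency}
Let $K\geq n\geq7$, and let the threshold be a constant $\eps\in[0,1[$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item If $\delta>0$, the empirical rule satisfies $\sup_P\big(\EE R_P(D_T)-R_P^*\big)\to0$.
\item If $\delta=\eps=0$, the empirical rule satisfies $R_P(D_T)\to R_P^*$ almost surely, for each $P$.
\item If $\delta=0<\eps$, there is $\eta=\eta(n,K,\eps)>0$ with the following property. For every learning rule there is a distribution $P$ such that, almost surely,
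\[
R_P(D_T)\geq R_P^*+\eta\quad\text{for all }T.
\]
\end{enumerate}
\end{theorem}

Assertions (i) and (ii) follow from standard arguments and are included for contrast. In (iii) the distribution does not depend on $T$, so it is convergence itself that fails.

\subsection{The size of the gap}
The next two theorems determine how large the failure can be.

\begin{theorem}\label{thm:lower}
Let $(n,K)$ be admissible and $\delta=0$. Let $W$ be a subspace of dimension $\lfloor n/2\rfloor$, and let $\eps(x)=\frac12\dist(x,W)$. For every learning rule there is a distribution $P$ on $\Sph$ such that $R_P^*\leq1$ and, almost surely,
\[
R_P(D_T)\geq1+a\kappa\quad\text{for all }T.
\]
Moreover, a dictionary with only $K-2\ell+1$ nonzero atoms has expected cost at most $1$ under $P$.
\end{theorem}

The matching rule is simple. Let $\DD_0\coloneqq\{D\in\DD:d_i=e_i\text{ for }i\leq n\}$.

\begin{algorithm}[h]
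\caption{Dictionary learning with a frozen basis}\label{alg:frozen}
\KwIn{Samples $X_1,\ldots,X_T$, the size $K$, the threshold $\eps(\cdot)$ and the regularizer $\delta$.}
\KwOut{A dictionary $D_T$ that encodes every signal.}
\nl Set the first $n$ atoms to $e_1,\ldots,e_n$.

\nl Choose the other atoms so that $D_T$ minimizes $\widehat R_T$ over $\DD_0$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $L'\coloneqq\log(\ee\min\{K/n,n\})$. For every threshold function, every $\delta\in[0,1]$ and every distribution $P$ on $\Sph$, Algorithm \ref{alg:frozen} satisfies
\[
\EE R_P(D_T)\leq\Big(1+\frac{An^{3/2}}{K\sqrt{L'}}\Big)R_P^*+2n\sqrt{\frac{K\log(3nT)}{T}} .
\]
\end{theorem}

Since $L'=L$ for $K\leq n^2$, the two bounds match, including the logarithm.

\begin{corollary}\label{cor:price}
Let $\delta=0$, let $n$ be sufficiently large, and let $n\leq K\leq n^2$. Then
\[
1+a\kappa\ \leq\ \sup_{\eps(\cdot)}\ \inf_{\text{\rm rules}}\ \sup_P\ \limsup_{T\to\infty}\frac{\EE R_P(D_T)}{R_P^*}\ \leq\ 1+A\kappa .
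\]
\end{corollary}

The same holds for $K\leq n^\lambda$, with $A$ depending on $\lambda$. In this range the ratio tends to $1$ exactly when $K$ grows faster than $n^{3/2}/\sqrt{\log n}$. At the other end, for $K=O(n)$ the ratio is of order $\sqrt n$. An orthonormal basis chosen without any data encodes every signal at cost at most $\sqrt n$.

\begin{remark}
The number of spare atoms needed to remove the gap is of order $n$. By Theorem \ref{thm:lower}, about $n/64$ spare atoms do not help. With $n$ spare atoms, Algorithm \ref{alg:frozen} can append its basis to the competing dictionary, and the proof of Theorem \ref{thm:upper} then gives the factor $1$.
\end{remark}

\subsection{The effect of regularization}
By Theorem \ref{thm:consistency}(i), every $\delta>0$ restores consistency. The next result shows that convergence is slow when $\delta$ and $\eps$ are small. This happens even if every possible signal could be given its own atom.

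\begin{theorem}\label{thm:finite}
Let $(n,K)$ be admissible, let the threshold be a constant $\eps\geq0$, and suppose that
\begin{equation}\label{eq:sigma}
\sigma\coloneqq\delta+(\eps+\delta)\,r\sqrt{K/n}
\end{equation}
is at most $ar$. For every learning rule and every $T$, there is a distribution $P$ supported on at most $K-\ell$ points of $\Sph$ such that, with probability at least $9/10$,
\[
R_P(D_T)\geq R_P^*+\frac{an}{Kr+T\sigma}.
\]
\end{theorem}

For $\eps=\delta=0$ the gap is $a\kappa$ at every $T$. Thus the convergence in Theorem \ref{thm:consistency}(ii) cannot be made uniform in $P$ by any rule. For $K\leq n^2$, Algorithm \ref{alg:frozen} is then minimax optimal as $T\to\infty$, up to a constant factor in the relative excess cost. The following result shows that the term $T\sigma$ is also of the right order when $K=O(n)$.

\begin{proposition}\label{prop:finite}
Let the threshold be a constant $\eps$. There are learning rules such that, for every $P$ supported on at most $K$ points of $\Sph$,
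\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $\EE R_P(D_T)\leq R_P^*+(n/\delta+2K\sqrt n)/T$ if $\delta>0$;
\item $\EE R_P(D_T)\leq1+\eps+(2n^{3/2}/\eps+2K\sqrt n)/T$ if $\eps>0$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:samples}
For each $\lambda\geq1$ there is $a_\lambda>0$ such that the following holds for large $n$. Let $n\leq K\leq\lambda n$ and $0<\delta+\eps/\sqrt n\leq a_\lambda/\sqrt n$. The least $T$ for which some rule achieves $\EE R_P(D_T)\leq2$ for all $P$ supported on at most $K$ points of $\Sph$ is
\[
\Theta_\lambda\Big(\frac{n}{\delta+\eps/\sqrt n}\Big).
\]
\end{corollary}

\begin{proof}
Here $\sigma=\Theta_\lambda(\delta+\eps/\sqrt n)$ and $Kr=O_\lambda(\sqrt n)$, so Theorem \ref{thm:finite} forces $T\sigma=\Omega(n)$. Conversely, $K\sqrt n$ and $\min\{n/\delta,n^{3/2}/\eps\}$ are both $O_\lambda(n/\sigma)$, and we may assume $\eps\leq1/2$. Now apply Proposition \ref{prop:finite}.
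\end{proof}

\begin{remark}
We note three limitations. The gap $\eta$ in Theorem \ref{thm:consistency}(iii) comes from compactness and is not quantified; the gap of order $\kappa$ on a fixed distribution uses a threshold that vanishes on a subspace. For superpolynomial $K$, our bounds differ by the factor $\sqrt{L/L'}$. Finally, Theorem \ref{thm:upper} assumes global minimization. The set $\DD_0$ is compact and convex, so it fits the framework of \cite{SC19}, but we make no claim about running time.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Consistency and inconsistency}
We begin with the usual covering estimate (compare \cite{VMB11,GJBKS15}). Let $\DD'$ be $\DD$ or $\DD_0$. Suppose that on $\DD'$ every $C_x$ is bounded by $B$ and is $\Lambda$-Lipschitz for the metric $\max_j\norm{d_j-d_j'}$. For $\theta\in{]0,1]}$, the set $\DD'$ has a $\theta$-net with at most $(3/\theta)^{nK}$ elements. By Hoeffding's maximal inequality, a minimizer $D_T$ of $\widehat R_T$ over $\DD'$ satisfies
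\begin{equation}\label{eq:covering}
\EE R_P(D_T)\leq\EE\min_{\DD'}\widehat R_T+2\Lambda\theta+B\sqrt{\frac{nK\log(3/\theta)}{2T}} .
\end{equation}

The next lemma forces a learner to span a given subspace.

\begin{lemma}\label{lem:guess}
Let $\delta=0$, let $\Pi$ be a subspace, and let the threshold equal $\eps_0\in{]0,1[}$ on $\Sph\cap\Pi$. For a nonzero subspace $V\subset\Pi$, let $\nu_V$ be uniform on $\{x\in\Sph\cap\Pi:\dist(x,V)\leq\eps_0\}$. Fix a distribution $Q$ and $w\in{]0,1[}$, and put $P_V\coloneqq(1-w)Q+w\nu_V$.

Suppose that $V$ is random, and that $\Pr(V\subset V')=0$ for every proper subspace $V'$ of $\Pi$. Then for every learning rule and almost every $V$, samples from $P_V$ almost surely have the following property: for all $T$, either $\range(\pi_\Pi D_T)=\Pi$ or $R_{P_V}(D_T)=+\infty$.
\end{lemma}

\begin{proof}
Suppose that $V\not\subset\range(\pi_\Pi D)$. Then there are unit vectors $u\in\Pi$ and $v\in V$ such that $u$ is orthogonal to every atom and $\ip uv>0$. Their angle is less than $\arcsin\eps_0+\arccos\eps_0$. Hence, on a nonempty open subset of $\Sph\cap\Pi$, we have both $\dist(x,V)<\eps_0$ and $\ip xu>\eps_0$. No such $x$ can be encoded, so $R_{P_V}(D)=+\infty$.

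It remains to show that the event $\{V\subset\range(\pi_\Pi D_T)\neq\Pi\}$ is null. Every $P_V$ is absolutely continuous with respect to $P_\Pi$. The joint law of $(V,X_1,\ldots,X_T,\omega)$ is therefore absolutely continuous with respect to the law under which the samples come from $P_\Pi$, independently of $V$. Under that law $D_T$ is independent of $V$, and the event is null by hypothesis. A union over $T$ and Fubini's theorem finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
(i) The code $f=0$ gives $C_x\leq1/\delta$. If $(\cc,f)$ is feasible and each atom moves by at most $\theta$, then $(\cc+\cc\theta/\delta,f)$ is feasible for the new dictionary. Apply \eqref{eq:covering} with $B=1/\delta$, $\Lambda=1/\delta^2$ and $\theta=1/T$.

(ii) Let $V$ be the span of the support of $P$. Almost surely the samples eventually span $V$. From then on, both $\widehat R_T(D)$ and $R_P(D)$ are finite exactly when $V\subset\range D$. For such $D$, the map $x\mapsto C_x(D)$ extends to a norm on $V$. The seminorms on $V$ with maximum $1$ on $\Sph\cap V$ form a compact set of continuous functions, and each has positive mean. By the uniform law of large numbers, $\widehat R_T(D)/R_P(D)\to1$ uniformly over these $D$, almost surely. This gives (ii).

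(iii) \textsf{The construction.} Take orthonormal vectors $p_0,\ldots,p_4$, and let $\Pi$ be the span of $p_1,\ldots,p_4$. In a plane orthogonal to all five vectors, take pairwise nonparallel unit vectors $u_1,\ldots,u_{K-2}$. Put
\[
v_\varphi\coloneqq\frac{p_1+p_3\cos\varphi+p_4\sin\varphi}{\sqrt2},\qquad v'_\varphi\coloneqq\frac{p_2-p_3\sin\varphi+p_4\cos\varphi}{\sqrt2}.
\]
Let $V_\varphi$ be the span of these two orthonormal vectors, and let $D^\varphi\coloneqq(u_1\ \cdots\ u_{K-2}\ v_\varphi\ v'_\varphi)$. Note that $\dist(p_i,V_\varphi)^2=1/2$ for $1\leq i\leq4$ and every $\varphi$. Set
\[
\alpha\coloneqq\sqrt{1-\eps^2},\quad s\coloneqq\min\{\eps,\alpha\},\quad s'\coloneqq\sqrt{\eps^2-s^2/2},\quad\alpha'\coloneqq\sqrt{\alpha^2-s^2/2}.
\]
Let $\mu_1$ be uniform on the atoms of $D^0$, and let $\mu_2$ be uniform on the unit vectors
\begin{equation}\label{eq:tangent}
\alpha u_j\pm\eps p_0\quad(j\leq K-2),\qquad\alpha'u_1+sq\pm s'p_0\quad(q\in\{\pm p_1,\ldots,\pm p_4\}).
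\end{equation}
Each of these vectors is at distance exactly $\eps$ from $\range D^\varphi$, so a feasible code must reproduce its orthogonal projection. Since $\abs{\ip{u_i}{u_j}}<1$ for $i\neq j$, the optimal codes are unique. They are, respectively,
\[
\alpha\one_j\qquad\text{and}\qquad g_q(\varphi)\coloneqq\alpha'\one_1+s\ip q{v_\varphi}\one_{K-1}+s\ip q{v'_\varphi}\one_K .
\]
In particular, $R_{\mu_2}(D^\varphi)$ is continuous in $\varphi$. Since $\eps>0$, codes with a single nonzero entry show that $R_{\mu_1}(D^\varphi)\to1-\eps=R_{\mu_1}(D^0)$ as $\varphi\to0$.

\textsf{A local claim.} There are an open neighbourhood $\mathcal O$ of $D^0$ and $\eta_1>0$ such that
\begin{equation}\label{eq:local}
D\in\mathcal O\ \text{ and }\ \rank(\pi_\Pi D)>2\quad\Longrightarrow\quad R_{\mu_2}(D)\geq R_{\mu_2}(D^0)+\eta_1 .
\end{equation}
Otherwise there is a sequence $D\to D^0$ with $\rank(\pi_\Pi D)>2$ and $\limsup R_{\mu_2}(D)\leq R_{\mu_2}(D^0)$. All asymptotic notation below refers to this sequence. Let $f_j^\pm$ and $g_q^\pm$ be optimal codes of the vectors \eqref{eq:tangent} for $D$. They are bounded, and their limit points are feasible for $D^0$ with total cost at most the optimal one. By uniqueness, $f_j^\pm\to\alpha\one_j$ and $g_q^\pm\to g_q\coloneqq g_q(0)$.

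Put $h\coloneqq D^\top p_0$, which tends to $0$, and $\theta\coloneqq\max_{j,\pm}\abs{\ip h{f_j^\pm}}$. Feasibility gives
\[
(\eps\mp\ip h{f_j^\pm})^2+\norm{\pi_\Pi Df_j^\pm}^2\leq\eps^2 .
\]
Thus $\ip h{f_j^+}\geq0\geq\ip h{f_j^-}$, and
\begin{equation}\label{eq:theta}
\theta\leq\max_j\ip h{f_j^+-f_j^-},\qquad\norm{\pi_\Pi Df_j^\pm}^2\leq2\theta .
\end{equation}
The vectors $f_1^+,\ldots,f_{K-2}^+,\one_{K-1},\one_K$ converge to a basis of $\R^K$. Expand $f_j^+-f_j^-$ in these vectors. All coefficients are $o(1)$. Applying $\pi_\Pi D$ and using \eqref{eq:theta} shows that the last two are $O(\sqrt\theta)$, because $\pi_\Pi d_{K-1}$ and $\pi_\Pi d_K$ converge to an orthonormal pair. Pairing the expansion with $h$ gives $\theta\leq o(\theta)+O(\sqrt\theta\norm h)$. Therefore
\begin{equation}\label{eq:h}
\sqrt\theta=O(\norm h),\qquad\text{and}\qquad\alpha h_j=\ip h{f_j^+}+o(\norm h)=o(\norm h)\quad(j\leq K-2).
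\end{equation}

Let $V$ be the span of $\pi_\Pi d_{K-1}$ and $\pi_\Pi d_K$, and let $\xi\coloneqq(\alpha'/\alpha)\pi_\Pi Df_1^+$. Expanding $g_q^\pm$ in the same vectors, we see from \eqref{eq:theta} and \eqref{eq:h} that $\pi_\Pi Dg_q^\pm$ is within $o(\norm h)$ of $\xi+V$. Feasibility gives
\[
\norm{sq-\pi_\Pi Dg_q^\pm}^2+(s'\mp\ip h{g_q^\pm})^2\leq\eps^2=s^2/2+s'^2 .
\]
Using both signs, we obtain
\[
\dist(sq-\xi,V)^2+2s'\abs{\ip h{g_q}}\leq s^2/2+o(\norm h).
\]
As $V$ has codimension two in $\Pi$, the average of the first term over the eight vectors $q$ is $s^2/2+\dist(\xi,V)^2$. Hence $\ip h{g_q}=o(\norm h)$ for every $q$. Taking $q=p_1,p_2$ and using \eqref{eq:h}, we find that $h_{K-1}$ and $h_K$ are $o(\norm h)$ as well. So $h=0$ eventually, and then $\theta=0$. By \eqref{eq:theta}, the matrix $\pi_\Pi D$ annihilates $K-2$ independent vectors. This contradiction proves \eqref{eq:local}.

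\textsf{Conclusion.} By \eqref{eq:floor}, the minimizers of $R_{\mu_1}$ are exactly the dictionaries obtained from $D^0$ by permuting atoms and changing their signs. These operations preserve costs and ranks. By lower semicontinuity and compactness, there is $\eta_2>0$ such that $R_{\mu_1}\geq1-\eps+\eta_2$ outside the corresponding copies of $\mathcal O$. Choose $w_1\in{]0,1[}$ with $(1-w_1)\eta_2\geq w_1(R_{\mu_2}(D^0)+\eta_1)$. Put $Q\coloneqq(1-w_1)\mu_1+w_1\mu_2$ and $\eta\coloneqq w_1\eta_1/3$. Then, for all $D\in\DD$,
\[
\rank(\pi_\Pi D)>2\quad\Longrightarrow\quad R_Q(D)\geq R_Q(D^0)+3\eta .
\]
Let $P_\varphi\coloneqq(1-w)Q+w\nu_{V_\varphi}$. The cost of $D^\varphi$ under $\nu_{V_\varphi}$ is at most $\sqrt2$. So we can choose $w,\varphi_0\in{]0,1[}$ so small that, for $\abs\varphi\leq\varphi_0$,
\[
R^*_{P_\varphi}\leq R_Q(D^0)+\eta,\qquad R_{P_\varphi}(D)\geq R_Q(D^0)+2\eta\quad\text{whenever }\range(\pi_\Pi D)=\Pi .
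\]
A nonzero vector of $\Pi$ is orthogonal to $V_\varphi$ for at most one such $\varphi$. Thus Lemma \ref{lem:guess} applies with $\varphi$ uniform on $[-\varphi_0,\varphi_0]$, and gives (iii).
\end{proof}

\subsection{The price of full rank}
Fix an absolute constant $\beta\in{]0,1[}$ with $\beta(33+\log(3/\beta))\leq10^{-5}$, and put $\gamma\coloneqq\min\{\beta/128,10^{-8}\}$. We take $a_0$ sufficiently small and $n_0$ sufficiently large. In particular, admissible pairs satisfy $1\leq L\leq\beta n$, and so $r\leq1$. Throughout this subsection $(n,K)$ is admissible, $W$ is a subspace of dimension $n'\coloneqq\lfloor n/2\rfloor$, and
\[
N\coloneqq K-2\ell,\qquad k\coloneqq\lfloor\beta n^2/L\rfloor .
\]
We shall use that $\mathbb Z^p$ has at most $\binom{2p+s}{s}\leq(\ee(2p+s)/s)^s$ points of $\ell_1$-norm at most $s$. We also need Youssef's weighted form of the restricted invertibility theorem of Spielman and Srivastava \cite{SS12}, with its parameter set to $1/2$.

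\begin{theorem}[{\cite[Theorem 1.1]{You14}}]\label{thm:youssef}
Let $H$ be a matrix and $\Omega$ a diagonal matrix with $H\Omega\neq0$. There is a set $S$ of at least $\lfloor\norm{H\Omega}_F^2/(4\norm{H\Omega}^2)\rfloor$ column indices such that the submatrix $H_S$ satisfies
\[
\norm{H_Sz}\geq\frac{\norm{H\Omega}_F}{2\norm\Omega_F}\,\norm z\quad\text{for all }z\in\R^S .
\]
\end{theorem}

Call a pair $(J,M)$, with $J\subset\{1,\ldots,N\}$ and $M\in\mathbb Z^{K\times N}$, \emph{simple} if:
\begin{itemize}[leftmargin=*]
\item $\abs J\leq k+\ell$;
\item $M=M'+M''$ for integer matrices $M'$ and $M''$, where the absolute values of the entries of $M'$ sum to at most $k$, and $M''$ has at most $\min\{k,K\}$ nonzero entries, each of absolute value at most $5n$;
\item the vectors in $\ker M$ that are supported on $J$ form a space of dimension at least $\ell$.
\end{itemize}
For each simple pair, fix an $N\times\ell$ matrix $Z(J,M)$ with orthonormal columns in that space. The next lemma provides vectors that are far from satisfying any of these systems of linear dependencies.

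\begin{lemma}\label{lem:generic}
There is a matrix $G=(g_1\ \cdots\ g_N)$ with nonzero columns in $W$ such that, with $y_t\coloneqq g_t/\norm{g_t}$,
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item $\norm{g_t}\leq2$ for all $t$, and $\abs{\ip{y_s}{y_t}}\leq1/2$ for all $s\neq t$;
\item $\norm{GZ(J,M)}_*\geq\ell/2$ for every simple pair $(J,M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In an orthonormal basis of $W$, give $G$ independent $\mathcal N(0,1/n')$ entries. Property (a) fails with probability at most $K\ee^{-n'/2}+K^2\ee^{-n'/8}$, which is less than $1/2$ for admissible pairs.

For fixed $Z$, the $n'\times\ell$ matrix $GZ$ again has independent $\mathcal N(0,1/n')$ entries. Its least singular value has mean at least $1-\sqrt{\ell/n'}\geq3/4$, by Gordon's inequality \cite[Theorem II.13]{DS01}. Thus $\EE\norm{GZ}_*\geq3\ell/4$. The nuclear norm is $\sqrt\ell$-Lipschitz with respect to $\norm\cdot_F$, so Gaussian concentration gives
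\[
\Pr\big(\norm{GZ}_*<\ell/2\big)\leq\ee^{-\ell n'/32}\leq\exp(-10^{-4}n^2).
\]

The logarithm of the number of choices of $M'$ is at most
\[
k\log\frac{3\ee K^2}{k}\leq\frac{\beta n^2}{L}\log\frac{3\ee K^2L}{\beta n^2}\leq\beta n^2\Big(3+\log\frac3\beta\Big).
\]
With $q\coloneqq\min\{k+\ell,K\}$, there are at most $\big((K+1)K^2(10n+1)\big)^q\leq K^{5q}$ choices of $J$ and $M''$. If $K\leq n^{3/2}$, then $5q\log K\leq8n^{3/2}\log n\leq30\beta n^2$. Otherwise $\log K\leq3L$, and $5q\log K\leq15(k+n)L\leq30\beta n^2$. Hence there are at most $\exp(10^{-5}n^2)$ simple pairs, and (b) also fails with probability less than $1/2$.
\end{proof}

Fix such a $G$, and let $\mu$ be uniform on $y_1,\ldots,y_N$. The following proposition is the main step. It says that a dictionary which is good for $\mu$ is almost flat in many directions.

\begin{proposition}\label{prop:flat}
Suppose that the threshold equals a constant $\eps$ on $\Sph\cap W$. Let $\rho\coloneqq(1-\eps)/(1+\delta)$, let $\sigma$ be as in \eqref{eq:sigma}, and let $\tau\in{]0,1]}$ satisfy $\sigma\leq\sqrt\gamma\,r\tau$. If $D\in\DD$ and $R_\mu(D)\leq\rho+\gamma\kappa$, then there is a subspace $Y\subset W^\perp$ with $\dim Y\geq n/4$ and $\norm{\pi_Yd_j}\leq2\tau$ for all $j$.
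\end{proposition}

\begin{proof}
Suppose that there is no such $Y$. We construct a simple pair that violates Lemma \ref{lem:generic}(b).

\textsf{Selecting atoms.} Let $m\coloneqq\dim W^\perp\geq n/2$ and $h_j\coloneqq\pi_{W^\perp}d_j$. For weights $w_j\geq0$, consider the operator $\Sigma\coloneqq\tau^2I+\sum_jw_jh_jh_j^\top$ on $W^\perp$. Choose the weights to maximize $\log\det\Sigma-\sum_jw_j$. A maximum exists because the first term grows only logarithmically. The optimality conditions say that $\ip{h_j}{\Sigma^{-1}h_j}\leq1$, with equality when $w_j>0$. Hence
\[
\sum_jw_j=\tr(I-\tau^2\Sigma^{-1})\leq m .
\]
On the span of the eigenvectors of $\Sigma$ with eigenvalue at most $2\tau^2$, every atom has a projection of length at most $\sqrt2\tau$. By our supposition, this span has dimension less than $n/4\leq m/2$. Let $Y'$ be its orthogonal complement in $W^\perp$, and put
\[
\Gamma\coloneqq\pi_{Y'}\Sigma^{-1/2}\pi_{W^\perp},\qquad H\coloneqq\Gamma D,\qquad\Omega\coloneqq\operatorname{diag}(\sqrt{w_j}).
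\]
Then $\norm\Gamma\leq1/\tau$, $\Gamma G=0$, and the columns of $H$ have length at most $1$. Moreover, $(H\Omega)(H\Omega)^\top=\pi_{Y'}(I-\tau^2\Sigma^{-1})$. So $\norm{H\Omega}\leq1$, $\norm{H\Omega}_F^2\geq m/4$ and $\norm\Omega_F^2\leq m$. Since $\lfloor m/16\rfloor\geq4\ell$, Theorem \ref{thm:youssef} gives a set $S$ with
\begin{equation}\label{eq:S}
\abs S=4\ell,\qquad\norm{H_Sz}\geq\norm z/4\quad\text{for all }z\in\R^S .
\end{equation}

\textsf{The structure of the codes.} Let $(\cc_t,f_t)$ be optimal in \eqref{eq:cost} for $y_t$, and let $\Delta_t\coloneqq\cc_t-\rho\geq0$. By hypothesis, $\sum_t\Delta_t\leq\gamma n/r$. For each $j$, choose an index $t(j)$ that maximizes $\abs{\ip{d_j}{y_t}}$. Call the position $(j,t(j))$ \emph{major}, and the other positions in row $j$ \emph{minor}. At a minor position, Lemma \ref{lem:generic}(a) gives
\[
2\ip{d_j}{y_t}^2\leq\ip{d_j}{y_t}^2+\ip{d_j}{y_{t(j)}}^2\leq3/2,
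\]
so $\abs{\ip{d_j}{y_t}}\leq7/8$. It follows that
\[
1-\eps-\delta\cc_t\leq\ip{y_t}{Df_t}\leq\cc_t-\frac18\sum_{j:\,t(j)\neq t}\abs{f_t(j)}.
\]
The last sum is therefore at most $8(1+\delta)\Delta_t\leq16\Delta_t$.

The set $B\coloneqq\{t:\Delta_t>1/r\}$ has at most $\gamma n\leq\ell$ elements. Define matrices $F$ and $E$ whose columns vanish for $t\in B$ and otherwise equal $\norm{g_t}f_t$ and $\norm{g_t}(y_t-Df_t)$, respectively. Thus $G=DF+E$ on the columns outside $B$. Each entry of $F$ has absolute value at most $4/r$, and the absolute values of its minor entries sum to at most $32\gamma n/r$. Also,
\begin{equation}\label{eq:E}
\norm E_F^2\leq4\sum_{t\notin B}(\eps+\delta+\delta\Delta_t)^2\leq8K(\eps+\delta)^2+\frac{8\delta^2\gamma n}{r^2}\leq\frac{8n\sigma^2}{r^2}\leq9\gamma\tau^2n .
\end{equation}

\textsf{Rounding.} To \emph{round} a number $x$ is to replace it at random by one of the adjacent multiples of $r$, so that the mean is $x$. The result has expected absolute value $\abs x$ and variance at most $\min\{r\abs x,r^2\}$.

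First round the minor entries of $F$ independently. Let $rk'$ be the sum of their absolute values after rounding. Then $k'$ is an integer and $\EE k'\leq32\gamma n/r^2$. Call a row \emph{active} if it retains a nonzero minor entry. There are at most $k'$ active rows. Next, round the major entry of each active row, using fresh randomness. Denote the result by $F'=F+\Xi$.

The entries of $\Xi$ are centred and uncorrelated. Their variances sum to at most $32\gamma n+r^2\EE k'\leq64\gamma n$. Since the columns of $D$ and $H$ have length at most $1$, both $\EE\norm{D\Xi}_F^2$ and $\EE\norm{H\Xi}_F^2$ are at most $64\gamma n$. Three applications of Markov's inequality, each with factor $4$, give an outcome with
\begin{equation}\label{eq:rounding}
k'\leq k,\qquad\norm{D\Xi}_F\leq16\sqrt{\gamma n},\qquad\norm{H\Xi}_F\leq16\sqrt{\gamma n}.
\end{equation}
Here we used $128\gamma n/r^2\leq\beta n^2/L$.

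\textsf{The simple pair.} Let $k_1\leq k$ be the number of active rows outside $S$. Each of the $K-4\ell-k_1$ inactive rows $j\notin S$ of $F'$ is supported on $\{t(j)\}$. Remove these indices, and those in $B$, from $\{1,\ldots,N\}$. At least
\[
(K-2\ell)-(K-4\ell-k_1)-\ell=k_1+\ell
\]
indices remain. Let $J$ consist of exactly $k_1+\ell$ of them. Let $M$ agree with $F'/r$ on the active rows outside $S$, and vanish elsewhere. Its minor entries have total absolute value at most $k$. Its major entries are bounded by $4/r^2+1\leq5n$, and it has only $k_1$ nonzero rows. Hence $(J,M)$ is simple.

Let $Z\coloneqq Z(J,M)$. The rows of $F'Z$ outside $S$ vanish. Let $\Phi$ be the matrix formed by its rows in $S$. Since $J\cap B=\emptyset$,
\begin{equation}\label{eq:GZ}
GZ=D_S\Phi-D\Xi Z+EZ .
\end{equation}
Applying $\Gamma$ gives $H_S\Phi=H\Xi Z-\Gamma EZ$. By \eqref{eq:S}, \eqref{eq:E} and \eqref{eq:rounding}, we have $\norm\Phi_F\leq4(16+3)\sqrt{\gamma n}$. Returning to \eqref{eq:GZ}, and using $\norm{D_S}_F\leq2\sqrt\ell$ and $n\leq256\ell$, we get
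\[
\norm{GZ}_*\leq\norm{D_S}_F\norm\Phi_F+\sqrt\ell\,\big(\norm{D\Xi}_F+\norm E_F\big)\leq171\sqrt{\gamma n\ell}<\ell/2 .
\]
This contradicts Lemma \ref{lem:generic}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The threshold vanishes on $W$, so Proposition \ref{prop:flat} applies with $\sigma=0$, $\rho=1$ and every $\tau\in{]0,1]}$. Letting $\tau\to0$, we obtain
\begin{equation}\label{eq:fullrank}
\range(\pi_{W^\perp}D)=W^\perp\quad\Longrightarrow\quad R_\mu(D)>1+\gamma\kappa .
\end{equation}
Apply Lemma \ref{lem:guess} with $\Pi=W^\perp$, $\eps_0=1/2$, $Q=\mu$, $w=\frac14\min\{1,\gamma\kappa\}$ and a uniformly random line $V$ in $W^\perp$. Together with \eqref{eq:fullrank}, it gives a line $V$ such that, almost surely and for all $T$,
\[
R_{P_V}(D_T)\geq(1-w)(1+\gamma\kappa)\geq1+\gamma\kappa/2 .
\]
On the other hand, $y_1,\ldots,y_N$ and a unit vector in $V$ together encode every point in the support of $P_V$ at cost at most $1$.
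\end{proof}

For Theorem \ref{thm:finite} we need to know that a flat dictionary encodes new directions badly.

\begin{lemma}\label{lem:new}
Let the threshold be a constant $\eps\leq1/32$. Suppose that $D$, $Y$ and $\tau$ satisfy the conclusion of Proposition \ref{prop:flat}. If $v$ is uniform on $\Sph$, then with probability at least $99/100$,
\[
C_v(D)>\cc_0\coloneqq\frac{\sqrt\beta}{50(\delta+\tau r)} .
\]
\end{lemma}

\begin{proof}
Let $s\coloneqq\lfloor\beta n/L\rfloor\geq\beta/(2r^2)$. If $C_v(D)\leq\cc_0$, there is $f$ with $\norm f_1\leq\cc_0$ and $\norm{v-Df}\leq\frac1{32}+\frac1{50}$. The vector $\pi_YDf$ is the mean of a random vector with values in $\{0,\pm\cc_0\pi_Yd_j\}$. Averaging $s$ independent copies shows that it is within $2\tau\cc_0/\sqrt s\leq\sqrt8/50$ of a point
\[
z=(\cc_0/s)\,\pi_YDu,\qquad u\in\mathbb Z^K,\quad\norm u_1\leq s .
\]
Then $\norm{\pi_Yv-z}\leq1/8$. The logarithm of the number of these points is at most
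\[
s\log(3\ee K/s)\leq\beta n\big(2+\log(3/\beta)\big)\leq n/256 .
\]

Fix $z$. If $\norm z>1/4$, the inequality $\norm{\pi_Yv-z}\leq1/8$ implies $\ip v{z/\norm z}\geq1/8$. This has probability at most $\ee^{-n/128}$, by the bound $\ee^{-nt^2/2}$ for a spherical cap at level $t$ \cite[Lemma 2.2]{Bal97}. If $\norm z\leq1/4$, it implies $\norm{\pi_Yv}^2\leq\frac9{16}\cdot\frac{\dim Y}{n}$. For $0<t<1$ we have \cite[Lemma 2.2]{DG03}
\[
\Pr\Big(\norm{\pi_Yv}^2\leq t\,\frac{\dim Y}n\Big)\leq\exp\Big(\frac{\dim Y}2(1-t+\log t)\Big),
\]
so this too has probability at most $\ee^{-n/128}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $a_1\coloneqq\sqrt{\beta\gamma}/200$, and take $a\leq a_1$. Then $\eps\leq\sigma/r\leq1/32$. Put
\[
\sigma'\coloneqq\max\big\{\sigma,\ a_1r\min\{1,K/T\}\big\},\qquad\tau\coloneqq\frac{\sigma'}{\sqrt\gamma\,r}.
\]
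We have $0<\sigma'\leq a_1r$, $\tau\leq1$ and $T\sigma'\leq Kr+T\sigma$. The number $\cc_0$ of Lemma \ref{lem:new} satisfies $\cc_0\geq2a_1/\sigma'\geq2$.

Draw $v_1,\ldots,v_\ell$ independently and uniformly from $\Sph$, and let $p\coloneqq\min\{1/2,\ell/(100T)\}$. Let $P$ be $(1-p)\mu$ plus a mass $p/\ell$ at each $v_i$. Its support has at most $K-\ell$ points, so $R_P^*=\rho\coloneqq(1-\eps)/(1+\delta)$ by \eqref{eq:floor}.

Call $i$ \emph{exceptional} if $v_i$ occurs in the sample, or if both $R_\mu(D_T)\leq\rho+\gamma\kappa$ and $C_{v_i}(D_T)\leq\cc_0$. The first event has probability at most $1/100$. Given that it does not occur, $v_i$ is uniform and independent of $D_T$. Proposition \ref{prop:flat} and Lemma \ref{lem:new} then bound the conditional probability of the second event by $1/100$. By Markov's inequality, with probability at least $24/25$ at most half of the indices are exceptional. We may fix $v_1,\ldots,v_\ell$ so that this still holds.

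Consider this event, and recall that every signal costs at least $\rho$. If $R_\mu(D_T)>\rho+\gamma\kappa$, then $R_P(D_T)-\rho\geq\gamma n/(2Kr)$. Otherwise,
\[
R_P(D_T)-\rho\geq\frac p2(\cc_0-1)\geq\frac{a_1p}{2\sigma'}=\min\Big\{\frac{a_1}{4\sigma'},\ \frac{a_1\ell}{200\,T\sigma'}\Big\}.
\]
Since $a_1/\sigma'\geq1/r\geq n/(Kr)$, each of these bounds is at least $an/(Kr+T\sigma)$ for a small absolute constant $a$.
\end{proof}

\subsection{The upper bounds}
Replacing the $n$ least used atoms by a basis increases the cost by a factor of at most $1+n^{3/2}/K$. To gain the logarithm, we superimpose a better covering of the sphere on some other little used atoms. The covering itself, a union of nets on small coordinate blocks, is classical; see \cite{FLM77}.

\begin{lemma}\label{lem:room}
For every sample and every $D\in\DD$, there is $D'\in\DD_0$ such that
\[
\widehat R_T(D')\leq\Big(1+\frac{An^{3/2}}{K\sqrt{L'}}\Big)\widehat R_T(D).
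\]
\end{lemma}

\begin{proof}
Assume that $R\coloneqq\widehat R_T(D)$ is finite, and let $(\cc_t,f_t)$ be optimal for $X_t$. Put $u_j\coloneqq\frac1T\sum_t\abs{f_t(j)}$, and order the atoms so that $u_1\leq\cdots\leq u_K$. Then $u_1+\cdots+u_i\leq iR/K$ for every $i$. Suppose that $d_j=D'z_j$ with $\norm{z_j}_1\leq1+\theta_j$ and $\theta_j\geq0$ for each $j$. The codes $\sum_jf_t(j)z_j$ give the same reconstructions as before, so
\begin{equation}\label{eq:substitute}
\widehat R_T(D')\leq R+\sum_j\theta_ju_j .
\end{equation}

Let $\Lambda\coloneqq\min\{K/n,n^{1/3}\}$, so that $L'\leq1+3\log\Lambda$. If $\Lambda<15$, replace the first $n$ atoms by the basis. Then \eqref{eq:substitute} gives $\widehat R_T(D')\leq(1+n^{3/2}/K)R$, which suffices because $L'$ is bounded.

Otherwise, let $b\geq1$ be the largest integer with $3\cdot5^b\leq\Lambda$. Then $L'/14\leq b\leq\log n$. Split the coordinates into at most $2n/b$ blocks of size at most $b$. In the unit sphere of each block, choose a $\frac12$-net with at most $5^b$ points. Let $\mathcal N$ be the union of these nets. By successive approximation, a vector $y$ in a block is a combination of the net points of that block, with coefficients of $\ell_1$-norm at most $2\norm y$. Hence every $x$ with $\norm x\leq1$ can be written as
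\[
x=\sum_{q\in\mathcal N}\alpha_qq,\qquad\sum_q\abs{\alpha_q}\leq2\sqrt{2n/b},\qquad\sum_q\alpha_q^2\leq4 .
\]

Since $n+b\abs{\mathcal N}\leq3n5^b\leq K$, we can choose disjoint sets $I_q\subset\{n+1,\ldots,3n5^b\}$ of size $b$, one for each $q\in\mathcal N$. With independent uniform signs $s_j$, define
\[
d'_i\coloneqq e_i\quad(i\leq n),\qquad d'_j\coloneqq\tfrac12(q+s_jd_j)\quad(j\in I_q),
\]
and leave the other atoms unchanged. Then $D'\in\DD_0$. For $j\in I_q$ we have $d_j=s_j(2d_j'-q)$ and $\norm q_1\leq\sqrt b$, so we may take $\theta_j=1+\sqrt b$. For $i\leq n$, expand $x=d_i$ as above to get
\[
d_i=\sum_q\frac{2\alpha_q}b\sum_{j\in I_q}d'_j\ -\ \sum_q\frac{\alpha_q}b\sum_{j\in I_q}s_jd_j .
\]
The second term has expected squared length at most $4/b$. Expressing it in the basis, we may take $\theta_i$ with $\EE\theta_i\leq4\sqrt{2n/b}+2\sqrt{n/b}\leq8\sqrt{n/b}$. By \eqref{eq:substitute}, some choice of signs satisfies
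\[
\widehat R_T(D')\leq\Big(1+\frac{8n^{3/2}}{K\sqrt b}+\frac{(1+\sqrt b)\,n^{4/3}}K\Big)R .
\]
The bounds $L'/14\leq b\leq\log n$ give the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
On $\DD_0$ we have $C_x\leq\sqrt n$. Let $D,D'\in\DD_0$ be at distance $\theta$, and let $(\cc,f)$ be optimal for $D$. Adding $(D-D')f$ to the first $n$ entries of $f$ gives a code for $D'$ with the same reconstruction. Its $\ell_1$-norm is at most $\cc(1+\sqrt n\theta)$. Thus $C_x$ is $n$-Lipschitz on $\DD_0$.

Apply \eqref{eq:covering} with $B=\sqrt n$, $\Lambda=n$ and $\theta=1/(nT)$. Its last two terms sum to at most $2n\sqrt{K\log(3nT)/T}$. By Lemma \ref{lem:room}, its first term is at most $\big(1+An^{3/2}/(K\sqrt{L'})\big)R_P(D)$ for every $D\in\DD$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
(i) If at most $K-n$ points occur at least twice in the sample, return these points together with $e_1,\ldots,e_n$. Otherwise, return all the distinct sample points. Unused atoms are set to zero. We estimate the cost of a fresh signal $X_{T+1}$ by exchangeability, as in Good's treatment of unseen mass \cite{Goo53}. This cost equals $R_P^*$ except in the following two situations.

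In the first, the basis was included and $X_{T+1}$ occurs at most twice among $X_1,\ldots,X_{T+1}$. At most $2K$ indices carry a value that occurs at most twice. So this situation has probability at most $2K/(T+1)$, and the cost is at most $\sqrt n$.

In the second, the basis was not included and $X_{T+1}$ is new. Then fewer than $n$ points occur exactly once among $X_1,\ldots,X_{T+1}$, and $X_{T+1}$ is one of them. This has probability at most $n/(T+1)$, and the cost is at most $1/\delta$.

(ii) Use the same rule, with one change when the basis is not included. Let $U\Sigma V^\top$ be a singular value decomposition of the matrix of the first $n$ atoms. Replace this matrix by $U(\Sigma+\eps I)V^\top/(1+\eps)$. The columns of $UV^\top$ have unit length, so the new dictionary lies in $\DD$ and every sample point costs at most $1+\eps$. The new matrix has least singular value at least $\eps/2$, so every signal costs at most $2\sqrt n/\eps$. The two probability bounds from (i) complete the proof.
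\end{proof}

\begin{thebibliography}{GJBKS15}

\bibitem[AEB06]{AEB06} M. Aharon, M. Elad and A. Bruckstein. K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation. \emph{IEEE Trans. Signal Process.}, 54, 2006.

\bibitem[Bal97]{Bal97} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[BS88]{BS88} J. Bourgain and S. J. Szarek. The Banach--Mazur distance to the cube and the Dvoretzky--Rogers factorization. \emph{Israel J. Math.}, 62, 1988.

\bibitem[CL20]{CL20} R. Chen and J. Luedtke. On sample average approximation for two-stage stochastic programs without relatively complete recourse. arXiv:1912.13078.

\bibitem[DG03]{DG03} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22, 2003.

\bibitem[DS01]{DS01} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland, 2001.

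\bibitem[EHKV89]{EHKV89} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inform. and Comput.}, 82, 1989.

\bibitem[FLM77]{FLM77} T. Figiel, J. Lindenstrauss and V. D. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.}, 139, 1977.

\bibitem[GJBKS15]{GJBKS15} R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber and M. Seibert. Sample complexity of dictionary learning and other matrix factorizations. \emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem[Glu81]{Glu81} E. D. Gluskin. The diameter of the Minkowski compactum is roughly equal to $n$. \emph{Funct. Anal. Appl.}, 15, 1981.

\bibitem[Goo53]{Goo53} I. J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40, 1953.

\bibitem[GS10]{GS10} R. Gribonval and K. Schnass. Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

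\bibitem[JEG16]{JEG16} A. Jung, Y. C. Eldar and N. G\"ortz. On the minimax risk of dictionary learning. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem[Liu19]{Liu19} R. P. Liu. On feasibility of sample average approximation solutions. arXiv:1904.00137.

\bibitem[LL21]{LL21} H. Lam and F. Li. General feasibility bounds for sample average approximation via Vapnik--Chervonenkis dimension. arXiv:2103.01324.

\bibitem[LRT14]{LRT14} A. E. Litvak, M. Rudelson and N. Tomczak-Jaegermann. On approximation by projections of polytopes with few facets. \emph{Israel J. Math.}, 203, 2014. arXiv:1209.6281.

\bibitem[MBPS10]{MBPS10} J. Mairal, F. Bach, J. Ponce and G. Sapiro. Online learning for matrix factorization and sparse coding. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem[MP10]{MP10} A. Maurer and M. Pontil. $K$-dimensional coding schemes in Hilbert spaces. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

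\bibitem[Pis81]{Pis81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem[SC19]{SC19} M. R. Sheriff and D. Chatterjee. Dictionary learning with almost sure error constraints. arXiv:1910.08828.

\bibitem[SS12]{SS12} D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.}, 190, 2012.

\bibitem[Til15]{Til15} A. M. Tillmann. On the computational intractability of exact and approximate dictionary learning. \emph{IEEE Signal Process. Lett.}, 22, 2015.

\bibitem[VMB11]{VMB11} D. Vainsencher, S. Mannor and A. M. Bruckstein. The sample complexity of dictionary learning. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem[WY18]{WY18} S. Wu and B. Yu. Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition. \emph{J. Mach. Learn. Res.}, 18, 2018.

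\bibitem[You14]{You14} P. Youssef. Restricted invertibility and the Banach--Mazur distance to the cube. \emph{Mathematika}, 60, 2014. arXiv:1206.0654.

\end{thebibliography}

\end{document}
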